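\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\boldsymbol a}\newcommand{\bd}{\boldsymbol d}
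\newcommand{\be}{\boldsymbol e}\newcommand{\bg}{\boldsymbol g}
\newcommand{\bu}{\boldsymbol u}\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}\newcommand{\bz}{\boldsymbol z}
\newcommand{\bGamma}{\boldsymbol\Gamma}\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\tGamma}{\widetilde{\boldsymbol\Gamma}}
\newcommand{\tD}{\boldsymbol{\mathcal D}}\newcommand{\tX}{\boldsymbol{\mathcal X}}
\newcommand{\tU}{\boldsymbol{\mathcal U}}\newcommand{\tY}{\boldsymbol{\mathcal Y}}
\newcommand{\Real}{\mathbb R}
\newcommand{\bighad}{\mathop{\mbox{\Large$\circledast$}}}
\DeclareMathOperator{\vtr}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\stack}{stack}

\title{A Short Derivation of the Fast Damped Gauss-Newton Algorithm
for CANDECOMP/PARAFAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
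A damped Gauss-Newton (dGN) step for the rank-$R$ CANDECOMP/PARAFAC (CP)
decomposition of an $I_1\times\cdots\times I_N$ tensor solves a linear system
in $R\sum_n I_n$ unknowns. Phan, Tichavsk\'y and Cichocki showed that a system
in $NR^2$ unknowns suffices. Their proof constructs the approximate Hessian,
factors it, inverts it, and converts the result into updates of the factors.
In this paper, we give a short self-contained proof which needs only the action
of the approximate Hessian on a vector. A single substitution then yields both
the update rule and the invertibility of the small system, for all factors and
every positive damping parameter. The argument also covers complex-valued
tensors. One term of the original statement has to be corrected, as we show by
an example.
\end{abstract}

\section{Introduction}\label{sec:intro}

The damped Gauss-Newton (dGN) algorithm is a standard way to fit the
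CANDECOMP/PARAFAC (CP) model when alternating least squares (ALS) converges
slowly \cite{Paatero,Tomasi}. Its drawback is the size of the linear system
solved in each iteration. The main theorem of Phan, Tichavsk\'y and Cichocki
\cite[Theorem~4.1]{PTC} removes this drawback for low ranks. For a tensor of
order $N$ and a model of rank $R$, it expresses each new factor through a damped
ALS factor and the solution of a system of size $NR^2\times NR^2$. However, the
proof reaches this compact rule by way of explicit expressions for the Jacobian,
the approximate Hessian and the inverse of the damped approximate Hessian.

In this paper, we prove the theorem without these expressions. The update rule
for the $n$-th factor is just the $n$-th block of the normal equations, written
as a matrix equation. The small system arises from the same equations on
multiplying by the transposed factors. We check that any solution of the small
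system gives a solution of the large one. With zero on the right-hand side, this
check proves that the small system is nonsingular. With the gradient on the
right-hand side, it proves the update rule.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:algorithms}
recalls the dGN algorithm and earlier work. Section~\ref{sec:fast} states the
theorem, gives the whole proof, and compares it with the existing one.
Complex-valued data are treated in Section~\ref{sec:complex}, and conclusions are
drawn in Section~\ref{sec:conclusions}. All references to statements in
\cite{PTC} are to the arXiv text; we have not compared it with the journal
version.

\section{Tensor notation and the CP model}\label{sec:notation}

We keep the symbols of \cite{PTC}. Tensors have order $N\ge2$ and size
$I_1\times\cdots\times I_N$, and $T=\sum_n I_n$. The mode-$n$ unfolding of $\tX$
is $\bX_{(n)}$. We write $\circ$, $\otimes$, $\odot$ and $\circledast$ for the
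outer, Kronecker, Khatri-Rao and Hadamard products, and
$\langle\cdot,\cdot\rangle$ for the entrywise inner product. Khatri-Rao products
over several modes are taken in decreasing order of the modes, and an empty
Hadamard product is the matrix of ones. The permutation matrix $\bP_R$ is defined
by $\bP_R\vtr(\bX)=\vtr(\bX^\top)$ for $\bX$ of size $R\times R$.

\begin{notation}[Stacked matrices]
For $N$ matrices $\bX_1,\ldots,\bX_N$, we write
\[
 \stack(\bX_n)=\big[\vtr(\bX_1)^\top\ \cdots\ \vtr(\bX_N)^\top\big]^\top .
\]
\end{notation}

\begin{definition}[CP tensor]
The CP tensor with factors
$\bU^{(n)}=[\bu^{(n)}_1,\ldots,\bu^{(n)}_R]$ of size $I_n\times R$ is
$\tU=\sum_{r=1}^R\bu^{(1)}_r\circ\cdots\circ\bu^{(N)}_r$.
\end{definition}

Only three standard identities will be used. Each follows by comparing entries
(see \cite{KoldaBader} for background):
\begin{align}
 \bU_{(n)}&=\bU^{(n)}\Big(\bigodot_{k\ne n}\bU^{(k)}\Big)^\top,
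   \label{eq:unfold}\\
 \Big(\bigodot_{k\ne n}\bU^{(k)}\Big)^\top\Big(\bigodot_{k\ne n}\bV^{(k)}\Big)
   &=\bighad_{k\ne n}\big(\bU^{(k)\top}\bV^{(k)}\big),\label{eq:gram}\\
 (\bV\otimes\bU)\vtr(\bX)&=\vtr(\bU\bX\bV^\top).\label{eq:vec}
\end{align}

Throughout, $\tY$ is the data tensor, and $\widehat\tY$ is the CP tensor with the
current factors $\bA^{(n)}\in\Real^{I_n\times R}$. We put
\begin{equation}\label{eq:Gamma}
 \bC^{(n)}=\bA^{(n)\top}\bA^{(n)},\qquad
 \bGamma^{(n,m)}=\bighad_{k\ne n,m}\bC^{(k)},\qquad
 \bGamma^{(n)}=\bGamma^{(n,n)} .
\end{equation}
These matrices are symmetric, and $\bGamma^{(n)}$ is positive semidefinite by
\eqref{eq:gram}.

\section{Damped Gauss-Newton algorithms for CP}\label{sec:algorithms}

Let $\ba=\stack(\bA^{(n)})\in\Real^{RT}$, and let $\bJ$ be the Jacobian of the
map $\ba\mapsto\vtr(\widehat\tY)$. For a damping parameter $\mu>0$, one dGN
iteration is
\begin{equation}\label{eq:dGN}
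 \ba\leftarrow\ba+(\bH+\mu\bI_{RT})^{-1}\bg,\qquad
 \bH=\bJ^\top\bJ,\qquad \bg=\bJ^\top\vtr(\tY-\widehat\tY).
\end{equation}
As in \cite{PTC}, we call $\bH$ the approximate Hessian and $\bg$ the gradient.
The matrix $\bH+\mu\bI_{RT}$ is positive definite.

Paatero \cite{Paatero} and Tomasi \cite{Tomasi} gave formulas for the blocks of
$\bH$. Tichavsk\'y and Koldovsk\'y \cite{TK} reduced the inversion to size
$3R^2\times3R^2$ for $N=3$. Phan, Tichavsk\'y and Cichocki \cite{PTC} handled all
$N$ by writing $\bH$ as a block diagonal matrix plus a low-rank term and applying
the binomial inverse (Woodbury) theorem. The same two steps are used for
Cram\'er-Rao bounds in \cite{CRIB,Survey}. Later direct methods
\cite{Further,HuangFu} lower the cost of the inversion from $O(N^3R^6)$ to
$O(NR^6)$.

Sorber, Van Barel and De Lathauwer \cite{Sorber} instead solve the normal
equations iteratively, using a formula for the product of $\bH$ with a vector;
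see also \cite[Section~3.1]{Singh}, \cite[Chapter~13]{BallardKolda} and
\cite[Section~2.5]{Tuller}. Apart from \cite{PTC}, this is the work closest to
ours. Lemma~\ref{lem:action} below consists of that formula and the usual formula
for the gradient \cite{Acar}. Neither is new, and we prove both in a few lines.
Our contribution is the direct passage from them to the fast update in
Section~\ref{sec:proof}.

\section{Fast damped Gauss-Newton update}\label{sec:fast}

The following is the main theorem of \cite{PTC}, with one term corrected.

\begin{theorem}[Fast dGN update]\label{thm:main}
Let $\tY$ and $\bA^{(1)},\ldots,\bA^{(N)}$ be arbitrary, and let $\mu>0$. Let
$\bK$ be the $NR^2\times NR^2$ matrix with blocks
\begin{equation}\label{eq:K}
 \bK^{(n,m)}=(1-\delta_{n,m})\,\bP_R\diag\big(\vtr(\bGamma^{(n,m)})\big),
 \qquad n,m=1,\ldots,N,
\end{equation}
where $\delta_{n,m}$ is the Kronecker delta, and put
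\begin{align}
 \tGamma^{(n)}_\mu&=\big(\bGamma^{(n)}+\mu\bI_R\big)^{-1},\label{eq:tGamma}\\
 \bPsi_\mu&=\blkdiag\big(\tGamma^{(n)}_\mu\otimes\bC^{(n)}\big)_{n=1}^N,
   \label{eq:Psi}\\
 \bA^{(n)}_\mu&=\bY_{(n)}\Big(\bigodot_{k\ne n}\bA^{(k)}\Big)\tGamma^{(n)}_\mu,
   \label{eq:Amu}\\
 \bw_\mu&=\stack\big(\bA^{(n)\top}\bA^{(n)}_\mu
            -\bC^{(n)}\bGamma^{(n)}\tGamma^{(n)}_\mu\big).\label{eq:w}
\end{align}
Then $\bI_{NR^2}+\bPsi_\mu\bK$ is invertible, and the matrix
\begin{equation}\label{eq:B}
 \bB_\mu=\bK\big(\bI_{NR^2}+\bPsi_\mu\bK\big)^{-1}
\end{equation}
equals $(\bK^{-1}+\bPsi_\mu)^{-1}$ whenever $\bK$ is invertible. With the
$R\times R$ matrices $\bF_n$ defined by $\stack(\bF_n)=\bB_\mu\bw_\mu$, the dGN
iteration \eqref{eq:dGN} is
\begin{equation}\label{eq:update}
 \boxed{\;\bA^{(n)}\leftarrow\bA^{(n)}_\mu+\bA^{(n)}
 \Big(\bI_R-\big(\bF_n+\bGamma^{(n)}\big)\tGamma^{(n)}_\mu\Big),
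 \qquad n=1,\ldots,N.\;}
\end{equation}
\end{theorem}

The correction concerns \eqref{eq:w}. In place of the matrix product
$\bC^{(n)}\bGamma^{(n)}$, the statement in \cite{PTC} has the Hadamard product
$\bGamma=\bC^{(n)}\circledast\bGamma^{(n)}$. The vector defined in the proof in
\cite{PTC} is \eqref{eq:w}, and the slip occurs only in its final simplification
in Appendix~D of that paper. Our Appendix~\ref{app:example} shows that the printed
formula fails. We have also dropped the condition $NR\ll T$, which matters only
for the cost of the update.

To prove the theorem, we compute the action of $\bH$ on a vector, and then
substitute a solution of the small system into the large one.

\subsection{Action of the approximate Hessian $\bH$}\label{sec:action}

\begin{lemma}[Gradient and Hessian-vector product]\label{lem:action}
Write $\bM_n(\tX)=\bX_{(n)}\big(\bigodot_{k\ne n}\bA^{(k)}\big)$. Then
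\begin{equation}\label{eq:g}
 \bg=\stack\big(\bM_n(\tY)-\bA^{(n)}\bGamma^{(n)}\big),
\end{equation}
and for every $\bd=\stack(\bD_n)$ with $\bD_n\in\Real^{I_n\times R}$,
\begin{equation}\label{eq:Hd}
 \bH\bd=\stack\big(\bD_n\bGamma^{(n)}+\bA^{(n)}\bF_n\big),
 \quad\text{where}\quad
 \stack(\bF_n)=\bK\stack\big(\bA^{(n)\top}\bD_n\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tD_m$ be the CP tensor obtained from $\widehat\tY$ by replacing the factor
$\bA^{(m)}$ with $\bD_m$. By the product rule, $\bJ\bd=\sum_m\vtr(\tD_m)$. By
\eqref{eq:unfold}, $\langle\tX,\tD_m\rangle=\langle\bM_m(\tX),\bD_m\rangle$ for
every tensor $\tX$. Hence $\bJ^\top\vtr(\tX)=\stack(\bM_n(\tX))$. Now
\eqref{eq:unfold} and \eqref{eq:gram} give, for $m\ne n$,
\begin{equation}\label{eq:three}
\begin{gathered}
 \bM_n(\widehat\tY)=\bA^{(n)}\bGamma^{(n)},\qquad
 \bM_n(\tD_n)=\bD_n\bGamma^{(n)},\\
 \bM_n(\tD_m)=\bA^{(n)}
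   \big(\bGamma^{(n,m)}\circledast(\bA^{(m)\top}\bD_m)\big)^\top .
\end{gathered}
\end{equation}
The first identity yields \eqref{eq:g}. Summing the others over $m$ yields
\eqref{eq:Hd}, because $\bK^{(n,n)}=\mathbf0$ and
$\bK^{(n,m)}\vtr(\bX)=\vtr\big((\bGamma^{(n,m)}\circledast\bX)^\top\big)$ for
$m\ne n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Take any $\bV_n\in\Real^{I_n\times R}$, $n=1,\ldots,N$, and suppose that $\bz$
solves
\begin{equation}\label{eq:small}
 (\bI_{NR^2}+\bPsi_\mu\bK)\,\bz
   =\stack\big(\bA^{(n)\top}\bV_n\tGamma^{(n)}_\mu\big).
\end{equation}
Write $\bK\bz=\stack(\bF_n)$, and define
\begin{equation}\label{eq:D}
 \bD_n=\big(\bV_n-\bA^{(n)}\bF_n\big)\tGamma^{(n)}_\mu,\qquad \bd=\stack(\bD_n).
\end{equation}
By \eqref{eq:vec},
$\bPsi_\mu\bK\bz=\stack\big(\bC^{(n)}\bF_n\tGamma^{(n)}_\mu\big)$, so
\eqref{eq:small} says exactly that
\begin{equation}\label{eq:z}
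 \bz=\stack\big(\bA^{(n)\top}\bD_n\big).
\end{equation}
Thus the $\bF_n$ are the matrices in \eqref{eq:Hd}, and
\begin{equation}\label{eq:large}
 (\bH+\mu\bI_{RT})\,\bd
 =\stack\big(\bD_n(\bGamma^{(n)}+\mu\bI_R)+\bA^{(n)}\bF_n\big)=\stack(\bV_n).
\end{equation}

First let all $\bV_n=\mathbf0$. Then \eqref{eq:large} gives $\bd=\mathbf0$, and
\eqref{eq:z} gives $\bz=\mathbf0$. Hence $\bI_{NR^2}+\bPsi_\mu\bK$ is invertible.
If $\bK$ is invertible too, then
$\bB_\mu^{-1}=(\bI_{NR^2}+\bPsi_\mu\bK)\bK^{-1}=\bK^{-1}+\bPsi_\mu$.

Next let $\stack(\bV_n)=\bg$, so that
$\bV_n\tGamma^{(n)}_\mu=\bA^{(n)}_\mu-\bA^{(n)}\bGamma^{(n)}\tGamma^{(n)}_\mu$ by
\eqref{eq:g}. The right-hand side of \eqref{eq:small} is then $\bw_\mu$, and the
solution $\bz$ has $\stack(\bF_n)=\bK\bz=\bB_\mu\bw_\mu$. By \eqref{eq:large}, the
dGN iteration replaces $\bA^{(n)}$ with $\bA^{(n)}+\bD_n$. By \eqref{eq:D}, this is
\eqref{eq:update}.\qed

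\subsection{Comparison with the existing proof}\label{sec:comparison}

The proof in \cite{PTC} has four stages.
\begin{enumerate}
\item[(a)] The Jacobian is written with commutation matrices, and the blocks of
$\bH$ are obtained from it (Lemmas~A.1 and~B.1 and Theorem~B.2 there).
\item[(b)] The blocks are assembled into $\bH=\bG+\bZ\bK\bZ^\top$, where $\bG$ and
$\bZ$ are block diagonal with Kronecker products as blocks (Theorem~4.2 there).
\item[(c)] The binomial inverse theorem is applied with $\bG_\mu=\bG+\mu\bI_{RT}$,
and the three matrices $\bG_\mu^{-1}$, $\bG_\mu^{-1}\bZ$ and
$\bZ^\top\bG_\mu^{-1}\bZ$ are computed (Theorem~4.3 there).
\item[(d)] Three matrix-vector products are converted back into operations on the
factors (Lemma~4.5 there).
\end{enumerate}
Stage (c) also requires the small matrix to be invertible. This is left implicit
in \cite{PTC} and takes a further argument, such as Sylvester's determinant
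identity.

The product formula of \cite{Sorber} can be used to shorten (a) and (b), but it
leaves (c), (d) and the invertibility argument as they are. In our proof the
single substitution \eqref{eq:D} replaces these three. The principle behind it is
ordinary block elimination, which also underlies the binomial inverse theorem
\cite{Hager}. The saving comes from keeping the unknowns as matrices. Then
\eqref{eq:D} is already the update rule, so no large matrix has to be factored or
inverted, and nothing has to be converted back.

The inversion formula of \cite[Theorem~4.3]{PTC}, on which the original proof
rests, becomes a by-product.

\begin{corollary}[Inverse of the damped approximate Hessian]
Let $\widetilde\bG_\mu=\blkdiag(\tGamma^{(n)}_\mu\otimes\bI_{I_n})_{n=1}^N$ and
$\bL_\mu=\blkdiag(\tGamma^{(n)}_\mu\otimes\bA^{(n)})_{n=1}^N$. Then
\[
 (\bH+\mu\bI_{RT})^{-1}=\widetilde\bG_\mu-\bL_\mu\bB_\mu\bL_\mu^\top .
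\]
\end{corollary}

\begin{proof}
Let $\bv=\stack(\bV_n)$ be arbitrary. By \eqref{eq:vec}, the right-hand side of
\eqref{eq:small} is $\bL_\mu^\top\bv$, and \eqref{eq:D} reads
$\bd=\widetilde\bG_\mu\bv-\bL_\mu\bB_\mu\bL_\mu^\top\bv$. Now use
\eqref{eq:large}.
\end{proof}

\section{Complex-valued tensors}\label{sec:complex}

For complex data and factors, the dGN iteration is \eqref{eq:dGN} with
$\bH=\bJ^H\bJ$ and $\bg=\bJ^H\vtr(\tY-\widehat\tY)$. The superscript $H$ marks the
conjugate transpose, and the superscript $*$ marks the entrywise conjugate.

\begin{theorem}[Fast dGN update for complex-valued tensors]\label{thm:complex}
Let $\mu>0$ and $\bC^{(n)}=\bA^{(n)H}\bA^{(n)}$. From these matrices form
$\bGamma^{(n,m)}$, $\bGamma^{(n)}$, $\bK$, $\tGamma^{(n)}_\mu$ and $\bPsi_\mu$ as
in \eqref{eq:Gamma} and \eqref{eq:K}--\eqref{eq:Psi}, and put
\begin{align*}
 \bA^{(n)}_\mu&=\bY_{(n)}\Big(\bigodot_{k\ne n}\bA^{(k)*}\Big)
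                \tGamma^{(n)\top}_\mu,\\
 \bw_\mu&=\stack\big(\bA^{(n)H}\bA^{(n)}_\mu
           -\bC^{(n)}\bGamma^{(n)\top}\tGamma^{(n)\top}_\mu\big).
\end{align*}
Then $\bI_{NR^2}+\bPsi_\mu\bK$ is invertible, and $\bB_\mu$ in \eqref{eq:B} equals
$(\bK^{-1}+\bPsi_\mu)^{-1}$ whenever $\bK$ is invertible. With
$\stack(\bF_n)=\bB_\mu\bw_\mu$, the dGN iteration is
\begin{equation}\label{eq:update-complex}
 \boxed{\;\bA^{(n)}\leftarrow\bA^{(n)}_\mu+\bA^{(n)}
 \Big(\bI_R-\big(\bF_n+\bGamma^{(n)\top}\big)\tGamma^{(n)\top}_\mu\Big),
 \qquad n=1,\ldots,N.\;}
\end{equation}
\end{theorem}

This is \cite[Theorem~5.5]{PTC}, with $\bw_\mu$ corrected as before and with a
transpose added wherever $\tGamma^{(n)}_\mu$ multiplies from the right. The proof
follows the real case, and Appendix~\ref{app:complex} gives the details.

\section{Conclusions}\label{sec:conclusions}

The fast dGN update follows from the product rule, three elementary matrix
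identities and one substitution. The proof identifies the unknowns of the small
system as the matrices $\bA^{(n)\top}\bD_n$, where $\bD_n$ is the step in the
$n$-th factor. It also shows that this system is nonsingular for every $\mu>0$,
even when the factors have collinear, orthogonal or zero columns. The cost of the
algorithm is unchanged.

\appendix

\section{Proof of Theorem~\ref{thm:complex}}\label{app:complex}

Identities \eqref{eq:unfold}--\eqref{eq:vec} hold for complex matrices as written.
In the proof of Lemma~\ref{lem:action}, use the Hermitian inner product and put
$\bM_n(\tX)=\bX_{(n)}\big(\bigodot_{k\ne n}\bA^{(k)*}\big)$. Again
$\langle\tX,\tD_m\rangle=\langle\bM_m(\tX),\bD_m\rangle$, so
$\bJ^H\vtr(\tX)=\stack(\bM_n(\tX))$. Since
$\bU^\top\bA^{(k)*}=(\bA^{(k)H}\bU)^\top$, the identities \eqref{eq:three} hold
with $\bGamma^{(n)\top}$ in place of $\bGamma^{(n)}$ and $\bA^{(m)H}$ in place of
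$\bA^{(m)\top}$. Therefore
\[
 \bg=\stack\big(\bM_n(\tY)-\bA^{(n)}\bGamma^{(n)\top}\big),\qquad
 \bH\bd=\stack\big(\bD_n\bGamma^{(n)\top}+\bA^{(n)}\bF_n\big),
\]
where $\stack(\bF_n)=\bK\stack(\bA^{(n)H}\bD_n)$.

Suppose that
$(\bI_{NR^2}+\bPsi_\mu\bK)\bz=\stack\big(\bA^{(n)H}\bV_n\tGamma^{(n)\top}_\mu\big)$.
Write $\bK\bz=\stack(\bF_n)$, and put
$\bD_n=(\bV_n-\bA^{(n)}\bF_n)\tGamma^{(n)\top}_\mu$ and $\bd=\stack(\bD_n)$. By
\eqref{eq:vec},
$\bPsi_\mu\bK\bz=\stack\big(\bC^{(n)}\bF_n\tGamma^{(n)\top}_\mu\big)$. Hence
$\bz=\stack(\bA^{(n)H}\bD_n)$, and so $(\bH+\mu\bI_{RT})\bd=\stack(\bV_n)$. As in
Section~\ref{sec:proof}, the choice $\bV_n=\mathbf0$ gives the invertibility and
the second form of $\bB_\mu$. For $\stack(\bV_n)=\bg$, the right-hand side of the
small system is $\bw_\mu$, and $\bA^{(n)}+\bD_n$ is the matrix in
\eqref{eq:update-complex}.\qed

\section{Necessity of the correction to $\bw_\mu$}\label{app:example}

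Take $N=3$, $R=2$, any $I_1=I_2=I_3\ge3$ and any $\mu>0$. Let every factor be
$[\be_1+\be_2,\ \be_1+\be_3]$, where the $\be_i$ are the standard basis vectors,
and let $\tY=\widehat\tY$. Then $\bg=\mathbf0$, so the dGN iteration leaves the
factors unchanged. Here
\[
 \bC^{(n)}=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
 \bGamma^{(n)}=\begin{bmatrix}4&1\\1&4\end{bmatrix},\quad
 \bC^{(n)}\bGamma^{(n)}=\begin{bmatrix}9&6\\6&9\end{bmatrix},\quad
 \bGamma=\begin{bmatrix}8&1\\1&8\end{bmatrix}.
\]
Since $\bA^{(n)}_\mu=\bA^{(n)}\bGamma^{(n)}\tGamma^{(n)}_\mu$, the rule
\eqref{eq:update} changes $\bA^{(n)}$ by $-\bA^{(n)}\bF_n\tGamma^{(n)}_\mu$.
Formula \eqref{eq:w} gives $\bw_\mu=\mathbf0$ and hence no change, as it should.

The formula printed in \cite{PTC} gives instead
$\stack\big((\bC^{(n)}\bGamma^{(n)}-\bGamma)\tGamma^{(n)}_\mu\big)\ne\mathbf0$.
With $\mathbf1=[1,1,1]^\top$, the matrix
\[
 \bK=(\mathbf1\mathbf1^\top-\bI_3)\otimes\big(\bP_2\diag(2,1,1,2)\big)
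\]
is invertible, so $\bB_\mu$ is invertible and some $\bF_n$ is nonzero. As
$\bA^{(n)}$ has full column rank, $\bA^{(n)}\bF_n\tGamma^{(n)}_\mu\ne\mathbf0$.
Thus the printed rule differs from the dGN iteration, however large $T$ is.

\end{document}
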